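# Sharp Data Mixing Scaling Laws with Overlapping Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Zheng recently derived a data mixing law from sketched linear regression. It expresses the loss on each domain as a capacity term plus a data term. Their theorem treats a diffusion approximation of SGD with disjoint spectral tails, weights bounded away from zero, and models so large that the capacity term is negligible. We determine the excess loss of SGD itself up to a factor $1+o(1)$. Our law covers every relative growth of model and data size, every power-law exponent, overlapping tails and vanishing weights. It shows two effects missing from the additive law. Under *Capacity Truncation*, the data term shrinks by an explicit factor as the model fills up. Under *Noise Feedback*, shared features carry label noise between domains and change the leading constant, which corrects the constant stated by Dai and Zheng. The law follows from a covariance estimate that needs neither a power law nor a common eigenbasis, and that also covers unseen test domains.

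## 1 Introduction

A data mixing law predicts the loss on each domain from the mixture weights $h$, the model size $N$ and the data size $D$. Most such laws are fitted to experiments (Ye et al., 2025; Shukor et al., 2025). Dai and Zheng (2026) instead derive one from a regression model in which domains share finitely many features and have disjoint power-law tails.

Their theorem leaves the interaction between capacity and data unresolved. It assumes $N^{\alpha_i}\ge D^{1+\varepsilon}$, where $\alpha_i$ is the spectral exponent of domain $i$. In that range the capacity term is smaller than the error allowed in the data term. They also list overlapping tails and unseen domains as open directions. Table 1 compares the two sets of results.

**Table 1.** Scope of the results.

| | Dai and Zheng (2026) | This paper |
|---|---|---|
| Dynamics | SDE approximation | discrete SGD |
| Scales | $N^{\alpha_i}\ge D^{1+\varepsilon}$ | any $N,D\to\infty$ |
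| Exponents | $1<\alpha_i<3$ | all $\alpha_i>1$, with noisy labels if some $\alpha_i\ge3$ |
| Weights | bounded below | may tend to zero |
| Tails | disjoint | overlapping (closed form), arbitrary (trace formula) |
| Test domain | a training domain | arbitrary (trace formula) |

The sharp law contains two further mechanisms.

- **Capacity Truncation:** A skill that does not fit in the model incurs no estimation error. The data term therefore depends on the capacity allocation, and no law of the additive form is correct at all scales.
- **Noise Feedback:** During training, the gradient noise of a domain is set by its current loss. That loss stays above the irreducible level and depends on the other domains through shared features. One shared feature can move the optimal mixture by an amount of order one.

Our results are as follows.

- **A Closed-Form Law:** Theorem 4.1 gives the loss with exact constants for overlapping tails. Its noise constant assumes independent coordinates, as for Gaussian data. Without independence we give upper and lower constants.
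- **Arbitrary Covariances:** Theorem A.4 gives the error covariance of the last iterate under only a moment condition and mean-square stability.
- **Non-Commuting Overlap:** Theorem 4.3 identifies the prefactor of a domain's loss as a derivative of the eigenvalue asymptotics of the mixture.

## 2 Related Work

**Theory of Data Mixtures.** The model and the capacity allocation come from Dai and Zheng (2026), who build on the Quantization Model of Michaud et al. (2023). Medvedev et al. (2025) show that training weights should usually differ from test weights. D. Wu et al. (2026) obtain minimax rates for mixtures, and deterministic equivalents for ridge regression with commuting covariances. J. Li et al. (2026) analyze SGD on two domains with orthogonal supports. Li and Zou (2026) bound the risk of sketched SGD on mixed real and synthetic data. To our knowledge, none of these works finds the leading constant for SGD on interacting domains at finite capacity.

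**Theoretical Foundations of Neural Scaling.** We draw on two lines of work.

- **Bounds up to Constants:** Analyzing SGD through positive maps on covariance operators is standard (Défossez and Bach, 2015; Ge et al., 2019; J. Wu et al., 2022; Lin et al., 2024). B. Li et al. (2025, 2026) treat general schedules. The second of these papers shows, for one domain and up to constants, that cosine decay saturates at exponent $3$, with a logarithm at the transition. That transition is their finding. We obtain its constants and its dependence on $h$ and $N$.
- **Exact Dynamics:** Feedback of the loss into the gradient noise appears in the Volterra equation of Paquette et al. (2022), and under covariate shift in Atanasov et al. (2025). Colomban et al. (2026) find exact equivalents for discretely distributed features. The idea that a slow schedule tracks a stationary state is classical, and Kühn et al. (2026) use it for scaling laws. We prove such tracking without a spectral gap and uniformly in the mixture.

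## 3 Preliminaries and Problem Description

### 3.1 The Linear Regression Model

**Data Generation.** Domain $j\in[K]$ produces a centered input $\mathbf x\in\ell^2$ with nonzero trace-class covariance $H_j$, and the label $\langle\theta^*,\mathbf x\rangle+\varepsilon$. Given the domain, $\varepsilon$ is independent of $\mathbf x$, centered, and has variance $\sigma_j^2$. The teacher is independent of inputs and noise, with $\mathbb E[\theta^*\theta^{*\top}]=I$. Inner products with $\theta^*$ are $L^2$ limits.

Samples are independent and come from domain $j$ with probability $h_j>0$. We write $H=\sum_jh_jH_j$.

**Model Training.** Let $P$ project onto $N$ leading eigenvectors of $H$, with ties broken arbitrarily, and let $P^\perp=I-P$. One-pass SGD with this top-$N$ sketch starts at $\theta_0=0$ and runs

$$\theta_{t+1}=\theta_t-\eta_tP\mathbf x_t\big(\langle\theta_t-\theta^*,\mathbf x_t\rangle-\varepsilon_t\big),\qquad \eta_t=\eta(t/D),\quad 0\le t<D.$$

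Unless stated otherwise, the schedule is cosine decay with a fixed peak $\bar\eta$:

$$\eta(u)=\tfrac{\bar\eta}{2}(1+\cos\pi u),\qquad \tau(u)=\int_u^1\eta(v)\,dv .$$

The test loss is $L_i=\sigma_i^2+\mathbb E\langle\theta_D-\theta^*,\mathbf x\rangle^2$, where $\mathbf x$ is a fresh input from domain $i$. For an exponent $\alpha$ we always write $a=1-1/\alpha$, with matching subscripts.

### 3.2 The Additive Law

For $1<\alpha<3$ and a function $n$ of the learning rate, put

$$\mathcal A_\alpha[n]=\frac{\Gamma(a)}{\alpha\bar\eta^{a}}+\frac{\Gamma(1+a)}{\alpha\,2^{1+a}}\int_0^1\frac{\eta(u)^2\,n(\eta(u))}{\tau(u)^{1+a}}\,du. \tag{1}$$

Under the restrictions in Table 1, hypercontractivity and a bounded training loss, the formal theorem of Dai and Zheng states that

$$L_i-\sigma_i^2\sim\frac{x_i^{1-\alpha_i}}{\alpha_i-1}+A_i\,(Dh_i)^{-a_i},\qquad A_i=\mathcal A_{\alpha_i}[h_i\sigma_i^2]. \tag{2}$$

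Here $x_i$ is the capacity given to domain $i$, defined in Section 4.2. A further assumption lets them treat $A_i$ as a constant.

## 4 Theoretical Framework for Data Mixing

### 4.1 The "Shared Head, Overlapping Tail" Structure

Until Section 4.4, all $H_j$ are diagonal. We call a coordinate a *skill*. Its variance is $\lambda_{jk}$ in domain $j$ and $\lambda_k=\sum_jh_j\lambda_{jk}$ in the mixture.

- **Shared Head:** There are $k_0$ skills with $\lambda_{jk}>0$ for every $j$.
- **Overlapping Tail:** The other skills form $F$ families. Family $f$ has an exponent $\alpha_f>1$ and a nonzero profile $q_f\in[0,\infty)^K$. Its skills are indexed by $k>k_0$ and have variance $q_{fj}k^{-\alpha_f}$ in domain $j$. Each domain has $q_{fj}>0$ for some $f$.

Family $f$ has *effective weight* $m_f=\sum_jh_jq_{fj}$. Disjoint tails are the case $F=K$ and $q_{fj}=\mathbf 1\{f=j\}$, where $m_j=h_j$.

### 4.2 Extended Quantization Model

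Define a threshold $\lambda_*>0$ and allocations $x_f$ by

$$x_f=(m_f/\lambda_*)^{1/\alpha_f},\qquad \sum_f(x_f-k_0)=N-k_0. \tag{3}$$

When all $x_f>k_0$, these are the optimality conditions for minimizing $\sum_fm_fx_f^{1-\alpha_f}/(\alpha_f-1)$ under the capacity constraint. This is the allocation problem of Dai and Zheng, with families in place of domains. Some $x_f$ is at least $N/F$, so $\lambda_*=O(N^{-\alpha_{\min}})$ uniformly in $h$.

### 4.3 Extended Linear Regression Model

**Plateau Losses.** Run unsketched SGD on the mixture at a constant rate $\gamma$, starting from $\theta^*$. Let $\ell_j(\gamma)$ be the limiting loss on domain $j$. For Gaussian inputs, Lemma A.8 shows that these $K$ numbers are the unique solution of the linear system

$$\ell_i=\sigma_i^2+\frac\gamma2\sum_{\text{skills }k}\lambda_{ik}\,\frac{\sum_jh_j\lambda_{jk}\,\ell_j}{\sum_jh_j\lambda_{jk}(1-\gamma\lambda_{jk})}. \tag{4}$$

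The noise level of family $f$ is the average $\ell^f=\sum_jh_jq_{fj}\ell_j/m_f$.

**Loss Analysis.** Define

$$W[n](y)=y\int_0^1\eta(u)^2n(\eta(u))\,e^{-2y\tau(u)}du,\qquad \Phi_n(y)=e^{-\bar\eta y}+W[n](y),$$

$$\Psi_\alpha[n](z)=\frac1\alpha\int_z^\infty y^{-1/\alpha}\,\Phi_n(y)\,dy\qquad(1<\alpha<3).$$

The function $\Psi_\alpha[n]$ decreases strictly to zero. By Fubini's theorem, $\Psi_\alpha[n](0)=\mathcal A_\alpha[n]$.

**Theorem 4.1 (Informal).** *Suppose that SGD is stable at rate $\bar\eta$, that coordinates are independent within each domain, and that all $\alpha_f<3$. As $h_{\min}\min(D,1/\lambda_*)\to\infty$,*

$$L_i-\sigma_i^2\sim\sum_fq_{fi}\left[\frac{x_f^{1-\alpha_f}}{\alpha_f-1}+\frac{\Psi_{\alpha_f}[\ell^f](D\lambda_*)}{(Dm_f)^{a_f}}\right]. \tag{5}$$

*With noisy labels the law extends to all exponents. A family with $\alpha_f\ge3$ has an explicit data term of order $(Dm_f)^{-2/3}$, times a logarithm if $\alpha_f=3$. The head adds an explicit term of order $D^{-2/3}$.*

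The formal statement is Theorem A.9.

**Capacity Truncation.** Take disjoint tails, fix $h$, and put $z=D\lambda_*$. Then (5) reads

$$L_i-\sigma_i^2\sim(Dh_i)^{-a_i}\left[\frac{z^{a_i}}{\alpha_i-1}+\Psi_{\alpha_i}[\ell_i](z)\right].$$

The condition $N^{\alpha_{\min}}\ge D^{1+\varepsilon}$ forces $z\to0$, so (2) concerns one endpoint of this curve.

An additive law would replace the bracket by $cz^{a_i}+A$. The limits $z\to\infty$ and $z\to0$ force $c=1/(\alpha_i-1)$ and $A=\Psi_{\alpha_i}[\ell_i](0)$, and the result is too large at every $0<z<\infty$. For noiseless labels, $\alpha_i=2$ and $z=1/\bar\eta$, it is too large by a factor of about $1.66$.

**The Leading Constant.** At $z=0$ the coefficient is $\mathcal A_{\alpha_i}[\ell_i]$. It strictly exceeds the coefficient in (2) whenever $\sigma_i>0$, so the constant in (2) is not correct for SGD. Two steps in the appendix of Dai and Zheng account for the difference.

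- Their differential inequality for a tail coordinate uses the noise variance $h_i\sigma_i^2\lambda_k$, although $\lambda_k$ already contains the factor $h_i$.
- Their training-loss bound makes the excess loss vanish in mid-run. At a fixed peak rate it stays near the plateau.

**Optimal Mixture and Noise Feedback.** Vanishing weights are needed even to optimize the additive law. With constant $A_i$ and positive target weights $w_i$, the minimizer of $\sum_iw_iA_i(Dh_i)^{-a_i}$ has $h_i\asymp D^{-(a_i-a_{\min})/(1+a_i)}$.

Constant $A_i$ would also imply that a single target domain is best trained on alone. Noise feedback can reverse this.

**Proposition 4.2 (Transfer Through One Shared Skill).** *Take Gaussian domains with one head skill of variance $1$ and disjoint tails of common exponent $\alpha\in(1,3)$. Put*

$$\psi(\gamma)=\frac\gamma2\sum_{k\ge2}\frac1{k^\alpha-\gamma},\qquad \chi(\gamma)=2(1-\gamma)(1-\psi(\gamma))-\gamma,$$

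*and let $\gamma_c$ be the first positive zero of $\chi$. If $\bar\eta<\gamma_c$, then SGD is stable uniformly in $h$, and*

$$\ell_i(\gamma)=\frac1{1-\psi(\gamma)}\Big(\sigma_i^2+\frac{\gamma}{\chi(\gamma)}\sum_jh_j\sigma_j^2\Big).$$

*Now let $K=2$, $\sigma_1>0$ and $\sigma_2=0$. For each $h_1\in(0,1]$, the quantity $D^a(L_1-\sigma_1^2)$ has a limit $J(h_1)$ as $D\to\infty$ with $D/N^\alpha\to0$. As $\bar\eta\uparrow\gamma_c$, the minimizer $h_1^*$ of $J$ tends to $0$, and $J(h_1^*)/J(1)\to0$.*

Thus almost all of the budget may be best spent on a clean domain that shares one coordinate with the target. The comparison holds the schedule fixed across mixtures. The proof is in Appendix B.

### 4.4 Arbitrary Overlap

**Theorem 4.3 (Informal).** *Let the $H_j$ be arbitrary, and suppose SGD is stable at rate $\bar\eta$.*

1. *With noisy labels, the excess loss on every test domain is given, up to a factor $1+o(1)$, by a trace formula built from the plateau covariances.*
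2. *Suppose that for every positive weight vector $h$, the $k$-th eigenvalue of $\sum_jh_jH_j$ is asymptotic to $\varphi(h)k^{-\alpha}$, where $\varphi>0$ and $1<\alpha<3$. Then $\partial_i\varphi$ exists. If it is nonzero at $h$, then*

$$L_i-\sigma_i^2\sim\partial_i\varphi(h)\left[\frac{N^{1-\alpha}}{\alpha-1}+\frac{\Psi_\alpha[\nu](D\lambda_N)}{(D\varphi(h))^{a}}\right].$$

*Here $\lambda_N$ is the $N$-th eigenvalue of $H$. The noise level $\nu$ is a ratio of traces that lies between $\sigma_{\min}^2$ and a constant times $\sigma_{\max}^2$.*

The formal statements are Theorems A.4 and C.2. The latter also allows each domain its own exponent.

Disjoint tails give $\varphi=(\sum_jh_j^{1/\alpha})^\alpha$. If $H_j=\bigoplus_kk^{-\alpha}B_j$ for positive semidefinite matrices $B_j$ that need not commute, then $\varphi=(\operatorname{tr}[(\sum_jh_jB_j)^{1/\alpha}])^\alpha$. For noiseless labels $\nu=0$, so eigenvalues alone determine the law.

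## 5 Conclusion and Future Work

We found the leading-order loss of sketched SGD on a mixture at all relative scales of model and data. Domains interact through the allocation of capacity, through its effect on the data term, and through their plateau losses. Three questions remain.

**Random Sketches.** Our proof uses that $P$ commutes with $H$. A Gaussian sketch needs a different argument.

**Non-Commuting Noise.** Theorem C.2 defines and bounds $\nu$, but does not reduce it to eigenvalues.

**Language Models.** We report no experiments. Whether (5) fits language-model losses better than (2) is untested.

## References

- A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette, C. Pehlevan (2025). Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.
- N. Colomban, F. Bach, F. Schaipp (2026). Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518.
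- R. Dai, S. Zheng (2026). Explaining data mixing scaling laws. arXiv:2606.08167.
- A. Défossez, F. Bach (2015). Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. AISTATS.
- R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli (2019). The step decay schedule. arXiv:1904.12838.
- M. Kühn, Y. Thelge, B. Rosenow (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- B. Li, F. Chen, Z. Huang, L. Wang, L. Wu (2025). Functional scaling laws in kernel regression. NeurIPS.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu (2026). Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797.
- J. Li, H. Zhang, J. Xu, T. Cai, J. Zhang (2026). Beyond data schedule: fast LLM pretraining on data mixtures by loss-reweighting. arXiv:2610.32141.
- J. Li, D. Zou (2026). Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.
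- L. Lin, J. Wu, S. M. Kakade, P. L. Bartlett, J. D. Lee (2024). Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466.
- M. Medvedev, K. Lyu, Z. Li, N. Srebro (2025). Shift is good: mismatched data mixing improves test performance. arXiv:2510.25108.
- E. Michaud, Z. Liu, U. Girit, M. Tegmark (2023). The quantization model of neural scaling. NeurIPS.
- C. Paquette, E. Paquette, B. Adlam, J. Pennington (2022). Homogenization of SGD in high-dimensions. arXiv:2205.07069.
- M. Shukor et al. (2025). Scaling laws for optimal data mixtures. NeurIPS.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). When do data mixtures improve scaling laws? arXiv:2609.38011.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. M. Kakade (2022). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. arXiv:2110.06198.
- J. Ye et al. (2025). Data mixing laws. ICLR.

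## A Sketched Linear Regression

### A.1 Multi-domain Framework

In Sections A.1–A.3 the covariances are arbitrary. The schedule may be any Lipschitz function $\eta:[0,1]\to[0,\bar\eta]$ that is positive on $(0,1)$. This includes warmup and schedules with a positive final rate.

We write $\pm Y\preceq Y'$ for $-Y'\preceq Y\preceq Y'$, and set

$$\|Y\|_{Y'}=\inf\{c\ge0:\pm Y\preceq cY'\},\qquad \langle M\rangle=\max_j\operatorname{tr}(H_jM).$$

**Assumption A.1 (Hypercontractivity).** For each $j$, we have $\operatorname{tr}H_j\le R$, and $\mathbb E_j[(\mathbf x^\top M\mathbf x)\mathbf x\mathbf x^\top]\preceq\kappa\operatorname{tr}(H_jM)H_j$ for all bounded $M\succeq0$.

The hypercontractivity assumption of Dai and Zheng implies this with $\kappa=C_0+1$. Gaussian inputs have $\kappa=3$.

With $\mathbf x$ drawn from the mixture, define

$$\Xi=\sum_jh_j\sigma_j^2H_j,\qquad \mathcal N(M)=\mathbb E[(\mathbf x\mathbf x^\top-H)M(\mathbf x\mathbf x^\top-H)].$$

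For $M\succeq0$,

$$0\preceq\mathcal N(M)\preceq\kappa\sum_jh_j\operatorname{tr}(H_jM)H_j\preceq\kappa\langle M\rangle H. \tag{6}$$

Let $\Sigma_t$ be the second-moment operator of $\theta_t-\theta^*$, so that $L_i=\sigma_i^2+\operatorname{tr}(H_i\Sigma_D)$. Put $G_t=I-\eta_tPH$ and $Q_{r,t}=\prod_{r\le s<t}G_s$. Since $I-\eta_tP\mathbf x\mathbf x^\top=G_t-\eta_tP(\mathbf x\mathbf x^\top-H)$, we have the exact recursion

$$\Sigma_0=I,\qquad \Sigma_{t+1}=G_t\Sigma_tG_t+\eta_t^2P\big(\Xi+\mathcal N(\Sigma_t)\big)P. \tag{7}$$

**Assumption A.2 (Stability).** The sequence

$$U_0=0,\qquad U_{t+1}=(I-\bar\eta H)U_t(I-\bar\eta H)+\bar\eta^2\big(H+\mathcal N(U_t)\big)$$

satisfies $\langle U_t\rangle\le B$ for all $t$.

This says that SGD at the peak rate, with unit label noise, keeps every domain loss bounded. Each of the following conditions is sufficient.

- *The rate satisfies $\bar\eta\kappa R<2$.* Let $c=\bar\eta/(2-\bar\eta\kappa R)$. If $U_t\preceq cI$, then $U_{t+1}\preceq c(I-2\bar\eta H+\bar\eta^2\kappa RH)+\bar\eta^2H=cI$. So $B=cR$ works for every $h$.
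- *The training loss of the cosine run is at most $L$ at all steps as $N,D\to\infty$, and $\sigma_{\min}>0$.* This bound is what Dai and Zheng assume. The operator $\Sigma_t$ dominates $\sigma_{\min}^2$ times the solution of (7) with $\Sigma_0=0$ and $\Xi=H$. For fixed $t$, that solution tends to $U_t$ in trace norm. So $B=L/(h_{\min}\sigma_{\min}^2)$ works.

In Sections A.2 and A.3, $C$ depends only on $\kappa$, $R$, $B$, $\sigma_{\max}$ and the schedule. In the rest of Appendix A it may also depend on the fixed domains, but never on $h$, $N$ or $D$.

### A.2 The Plateau

Put $c_0=2/(1+B)$ and $b=1+\kappa B$.

**Lemma A.3.** *Under Assumptions A.1 and A.2, the following hold for $0\le\gamma\le\bar\eta$.*

*(a) Every eigenvalue $\lambda$ of $H$ satisfies $\gamma\lambda\le2-c_0$ and $(1-\gamma\lambda)^2\le e^{-c_0\gamma\lambda}$.*

*(b) The $U_t$ increase to an operator $U$ with $\|U\|\le C$. The operator $Z=H+\mathcal N(U)$ satisfies $H\preceq Z\preceq bH$ and*

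$$(I-\gamma H)U(I-\gamma H)+\gamma^2Z\preceq U,\qquad \mathcal N(U)\preceq(1-1/b)Z. \tag{8}$$

*(c) Recursion (7) with $P=I$, constant rate $\gamma$ and initial value $0$ increases to a limit $S(\gamma)$. With $\Omega(\gamma)=\Xi+\mathcal N(S(\gamma))$,*

$$S(\gamma)=(I-\gamma H)S(\gamma)(I-\gamma H)+\gamma^2\Omega(\gamma),\qquad \sigma_{\min}^2H\preceq\Omega(\gamma)\preceq b\sigma_{\max}^2H. \tag{9}$$

*Moreover, $S(0)=0$ and $\|S(\gamma)-S(\gamma')\|+\|\Omega(\gamma)-\Omega(\gamma')\|_H\le C|\gamma-\gamma'|$.*

The plateau losses are therefore $\ell_j(\gamma)=\sigma_j^2+\operatorname{tr}(H_jS(\gamma))$.

*Proof.* (a) Let $q=\bar\eta\|H\|$. Dropping $\mathcal N$ and keeping only the top eigenvector gives

$$q^2\sum_{r<t}(1-q)^{2r}\le\operatorname{tr}(HU_t)\le B.$$

Hence $q<2$ and $q/(2-q)\le B$, that is, $q\le2-c_0$. It follows that $(1-\gamma\lambda)^2\le1-c_0\gamma\lambda$.

(b) For $\|Y\|_H<\infty$, define the order-preserving linear map

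$$\mathcal L_\gamma Y=\gamma^2\sum_{r\ge0}(I-\gamma H)^rY(I-\gamma H)^r.$$

By (a), $\mathcal L_\gamma H\preceq(\gamma/c_0)I$. So the series converges weakly, and

$$\|\mathcal L_\gamma Y\|\le(\gamma/c_0)\|Y\|_H. \tag{10}$$

The recursion for $U_t$ preserves order and starts at zero, so $U_t$ increases. By (6), $H+\mathcal N(U_t)\preceq bH$, and thus $U_t\preceq b\mathcal L_{\bar\eta}H$.

Monotone convergence gives $Z\preceq bH$ and $HU+UH=\bar\eta(HUH+Z)$. The right side dominates $\gamma(HUH+Z)$, which is the first inequality in (8). The second follows from $\mathcal N(U)=Z-H$.

(c) The iterates increase, and by (8) they stay below $\sigma_{\max}^2U$. Monotone convergence gives (9) and $S(\gamma)=\mathcal L_\gamma\Omega(\gamma)$. Iterating (8) gives $\mathcal L_\gamma Z\preceq U$. Therefore $\mathcal N\mathcal L_\gamma$ contracts $\|\cdot\|_Z$ by the factor $1-1/b$.

In an eigenbasis of $H$ on the closure of its range, $\mathcal L_\gamma$ multiplies the entry $(k,l)$ by $\gamma/(\lambda_k+\lambda_l-\gamma\lambda_k\lambda_l)$. Comparing entries shows that, for $0\le\gamma'<\gamma$,

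$$(\mathcal L_\gamma-\mathcal L_{\gamma'})Y=\frac{\gamma-\gamma'}{\gamma}\,\mathcal L_\gamma\big(Y+H(\mathcal L_{\gamma'}Y)H\big).$$

By (10), this has norm at most $C(\gamma-\gamma')\|Y\|_H$. Now write

$$S(\gamma)-S(\gamma')=\mathcal L_\gamma\big(\Omega(\gamma)-\Omega(\gamma')\big)+(\mathcal L_\gamma-\mathcal L_{\gamma'})\Omega(\gamma').$$

Applying $\mathcal N$ and the contraction gives $\|\Omega(\gamma)-\Omega(\gamma')\|_Z\le C(\gamma-\gamma')$. Substituting back gives the bound for $S$. ∎

### A.3 Test Loss

We replace the gradient noise at each step by its plateau value. Define

$$\widehat\Sigma=Q_{0,D}^2+\sum_{t<D}\eta_t^2\,Q_{t+1,D}P\,\Omega(\eta_t)\,PQ_{t+1,D},\qquad V=\sum_{t<D}\eta_t^2\,PH\,Q_{t+1,D}^2.$$

For $1\le p\le D$, let $T_p$ be the smallest sum of $p$ consecutive terms of $\eta_0,\dots,\eta_{D-1}$. Put

$$\omega(T)=\max_j\operatorname{tr}\big[H_j(I+Th_jH_j)^{-1}\big],\qquad \delta=\sqrt{\langle P^\perp\rangle}+\min_{1\le p\le D}\Big(\frac pD+\omega(T_p)\Big).$$

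For fixed domains, $\delta\to0$ whenever $\langle P^\perp\rangle\to0$ and $Dh_{\min}\to\infty$. Indeed, for each $\epsilon\in(0,1)$, the choice $p=\lceil\epsilon D\rceil$ gives $T_p\ge c(\epsilon)D$ for large $D$. Then $\omega(T_p)\to0$ by dominated convergence.

**Theorem A.4 (Formal Statement of Theorem 4.3, Part 1).** *Under Assumptions A.1 and A.2, there is a constant $C$ such that $\delta\le1/C$ implies*

$$\pm(\Sigma_D-\widehat\Sigma)\preceq C\delta\,V.$$

*If also $\sigma_{\min}>0$, the excess loss on any test domain with trace-class covariance $M$ satisfies*

$$\big|\operatorname{tr}(M\Sigma_D)-\operatorname{tr}(M\widehat\Sigma)\big|\le C\sigma_{\min}^{-2}\,\delta\,\operatorname{tr}(M\widehat\Sigma).$$

*Proof.* Write $e=\sqrt{\langle P^\perp\rangle}$.

**Step 1: Bound the effect of the sketch.** For bounded self-adjoint $Y$ we have $Y-PYP=YP^\perp+P^\perp YP$. Hence, for every $\epsilon>0$,

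$$\pm(Y-PYP)\preceq\|Y\|(\epsilon I+\epsilon^{-1}P^\perp).$$

Applying (6) and optimizing over $\epsilon$ gives

$$\|\mathcal N(Y-PYP)\|_H\le2\kappa\sqrt R\,\|Y\|\,e. \tag{11}$$

By (8) and (11), once $e$ is small enough,

$$\mathcal N(PUP)\preceq\rho Z,\qquad \rho=1-\frac1{2b}. \tag{12}$$

**Step 2: Derive a recursion for the tracking error.** Put

$$\Delta_t=\Sigma_t-PS(\eta_t)P,\qquad E_t=\mathcal N\big(\Sigma_t-S(\eta_t)\big),\qquad d_t=\|E_t\|_Z.$$

Multiply the identity in (9) by $P$ on both sides and subtract it from (7). This gives

$$\Delta_{t+1}=G_t\Delta_tG_t+\eta_t^2PE_tP+P\big(S(\eta_t)-S(\eta_{t+1})\big)P.$$

The last term has norm at most $C/D$, and $\|G_t\|\le1$. By (8), $G_sPUPG_s+\eta_s^2PZP\preceq PUP$. Induction on $t$ then yields

$$\sum_{r\le s<t}\eta_s^2\,Q_{s+1,t}PZPQ_{s+1,t}\preceq PUP.$$

Unrolling the recursion from time $r\le t$, with an empty maximum read as zero, we obtain

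$$\pm\Delta_t\preceq\|\Delta_r\|Q_{r,t}^2+\Big(\max_{r\le s<t}d_s\Big)PUP+C\,\frac{t-r}{D}\,I. \tag{13}$$

Apply $\mathcal N$, and use (6), (12), and (11) with $Y=S(\eta_t)$:

$$d_t\le\kappa\|\Delta_r\|\langle Q_{r,t}^2\rangle+\rho\max_{r\le s<t}d_s+C\,\frac{t-r}{D}+Ce. \tag{14}$$

**Step 3: Contract over windows.** Taking $r=0$ in (14) gives $d_t\le C$ by induction. Then (13) gives $\|\Delta_t\|\le C$.

Let $p$ attain the minimum in $\delta$, and let $t\ge p$. By Lemma A.3(a),

$$Q_{t-p,t}^2\preceq P^\perp+(I+c_0T_pH)^{-1}.$$

Since $H\succeq h_jH_j$ and inversion reverses order, $\langle Q_{t-p,t}^2\rangle\le e^2+C\omega(T_p)$. So (14) with $r=t-p$ gives $d_t\le C\delta+\rho\max_{t-p\le s<t}d_s$. By induction,

$$d_t\le C\big(\delta+\rho^{\lfloor t/p\rfloor}\big)\qquad(0\le t\le D). \tag{15}$$

**Step 4: Sum the errors.** Unrolling (7) and using $\pm E_t\preceq b\,d_tH$, we get

$$\pm(\Sigma_D-\widehat\Sigma)\preceq b\sum_{t<D}\eta_t^2d_t\,PH\,Q_{t+1,D}^2.$$

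On each common eigenvector of $P$ and $H$, the scalar $Q_{t+1,D}^2$ is nondecreasing in $t$. The sequence $\rho^{\lfloor t/p\rfloor}$ is nonincreasing. Chebyshev's sum inequality with weights $\eta_t^2$ therefore gives

$$\sum_t\eta_t^2\rho^{\lfloor t/p\rfloor}PH\,Q_{t+1,D}^2\preceq\frac{\sum_t\eta_t^2\rho^{\lfloor t/p\rfloor}}{\sum_t\eta_t^2}\,V\preceq C\,\frac pD\,V.$$

Here we used $\sum_t\eta_t^2\ge D/C$, which holds for $D\ge2$. Together with (15), this proves the first claim. The second follows because $\widehat\Sigma\succeq\sigma_{\min}^2V$ by (9). ∎

### A.4 The Approximation Error Term

We now return to cosine decay and the structure of Section 4.1. Put $\Lambda=h_{\min}\min(D,1/\lambda_*)$. Since $h_{\min}/C\le m_f\le C$, the limit $\Lambda\to\infty$ forces $\lambda_*\to0$, $x_f\to\infty$ and $Dm_f\to\infty$.

Write $\Sigma_{f,k}$ for the diagonal entry of $\Sigma_D$ at skill $k$ of family $f$. The counting argument in the next lemma is that of Dai and Zheng.

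**Lemma A.5.** *For large $\Lambda$, the sketch keeps the head and all skills $k\le x_f$ of each family $f$. As $\Lambda\to\infty$, we have $\delta\to0$ and*

$$\sum_{k>x_f}k^{-\alpha_f}\Sigma_{f,k}=(1+o(1))\frac{x_f^{1-\alpha_f}}{\alpha_f-1}.$$

*Proof.* Head eigenvalues are bounded below uniformly in $h$. So the listed skills are exactly those with eigenvalue at least $\lambda_*$. By (3), their number lies in $(N-F,N]$. The sketch therefore keeps all of them and fewer than $F$ others. In particular $\langle P^\perp\rangle\to0$, and hence $\delta\to0$.

A dropped skill has $\Sigma_{f,k}=1$. A kept skill has $\Sigma_{f,k}\le C$, by Step 3 above. The sum thus equals $\sum_{k>x_f}k^{-\alpha_f}+O(x_f^{-\alpha_f})$. ∎

### A.5 The Bias and Variance Terms

Let $\mathcal C$ be the class of $C$-Lipschitz functions $n:[0,\bar\eta]\to[0,C]$, for a fixed large $C$. Define

$$\operatorname{bias}(\lambda)=\prod_{t<D}(1-\eta_t\lambda)^2,\qquad \operatorname{var}[n](\lambda)=\lambda\sum_{t<D}\eta_t^2n(\eta_t)\prod_{t<s<D}(1-\eta_s\lambda)^2,$$

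$$g(y)=\min(1,y^{-2/3}),\qquad c_\star=\tfrac14\,\Gamma(5/3)\,(9\pi^2\bar\eta/2)^{1/3}.$$

**Lemma A.6.** *Uniformly in $n\in\mathcal C$, we have $W[n]\le Cg$, and $y^{2/3}W[n](y)\to c_\star n(0)$ as $y\to\infty$. As $D\to\infty$, uniformly in $n\in\mathcal C$ and $0<\bar\eta\lambda\le2-c_0$, with $y=D\lambda$,*

$$\operatorname{bias}(\lambda)=e^{-\bar\eta y}+o(g(y)),\qquad \operatorname{var}[n](\lambda)=W[n](y)+o(g(y)).$$

*Proof.* Let $\vartheta=\pi^2\bar\eta/4$. Since $\eta(1-r)=\bar\eta\sin^2(\pi r/2)$, we have $\bar\eta r^2\le\eta(1-r)\le\vartheta r^2$, and $\eta(1-r)\sim\vartheta r^2$ as $r\to0$.

Substitute $\zeta=y^{1/3}(1-u)$ in $y^{2/3}W[n](y)$. The integrand is at most $C\zeta^4e^{-\zeta^3/C}$. As $y\to\infty$, the integral tends uniformly in $n$ to

$$n(0)\int_0^\infty\vartheta^2\zeta^4e^{-2\vartheta\zeta^3/3}\,d\zeta=c_\star n(0).$$

Together with $W[n](y)\le Cy$, this proves the claims about $W$.

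For the discrete claims, by passing to subsequences it suffices to treat two cases.

*Case 1: $y$ is bounded.* Then $\lambda=O(1/D)$, and $\prod_{t\le s<D}(1-\eta_s\lambda)^2=e^{-2y\tau(t/D)}+O(1/D)$. Since $2\tau(0)=\bar\eta$, the bias claim follows. Up to $O(1/D)$, the variance is a Riemann sum for $W[n](y)$, whose integrand is uniformly Lipschitz.

*Case 2: $y\to\infty$.* Lemma A.3(a) and the monotonicity of $\eta$ give

$$\prod_{t<s<D}(1-\eta_s\lambda)^2\le Ce^{-c_0y\tau(t/D)}. \tag{16}$$

So both $\operatorname{bias}(\lambda)$ and $e^{-\bar\eta y}$ are $o(g(y))$.

Put $\zeta=y^{1/3}(1-t/D)$. These points have spacing $y^{1/3}/D$, which tends to zero because $y\le CD$. Uniformly for bounded $\zeta$,

$$\lambda\eta_t\to0,\qquad y^{2/3}\eta_t=\vartheta\zeta^2+o(1),\qquad \lambda\sum_{t<s<D}\eta_s=\frac{\vartheta\zeta^3}{3}+o(1).$$

Thus $y^{2/3}\operatorname{var}[n](\lambda)$ is a sum over this grid, weighted by the spacing, of terms $n(0)\vartheta^2\zeta^4e^{-2\vartheta\zeta^3/3}+o(1)$. By (16), all terms are at most $C\zeta^4e^{-\zeta^3/C}$. The sum is therefore $c_\star n(0)+o(1)$, as is $y^{2/3}W[n](y)$. ∎

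**Lemma A.7.** *Let $1<\alpha<3$. Let $\mu$ be a finite measure on $(0,\infty)$ with $\mu(0,\lambda]\sim c\lambda^a/a$ as $\lambda\to0$. As $s\to\infty$, uniformly in $\lambda'\ge0$ and $n\in\mathcal C$,*

$$\int g(s\lambda)\,d\mu=O(s^{-a}),\qquad \int_{\lambda\ge\lambda'}\Phi_n(s\lambda)\,d\mu=c\,\alpha\,s^{-a}\,\Psi_\alpha[n](s\lambda')+o(s^{-a}).$$

*Moreover, for all $z\ge0$,*

$$\frac{z^a}{\alpha-1}+\Psi_\alpha[n](z)\ge\frac{\Gamma(a)}{\alpha\bar\eta^a}. \tag{17}$$

*Proof.* The distribution functions $y\mapsto s^a\mu(0,y/s]$ are at most $Cy^a$. They converge locally uniformly to $cy^a/a$. A dyadic decomposition, using $a<2/3$, gives the first bound.

Since $\Phi_n\le Cg$, the same decomposition shows that the ranges $y<1/y_0$ and $y>y_0$ contribute at most $C(y_0^{-a}+y_0^{a-2/3})$ to both rescaled integrals. On $[1/y_0,y_0]$ the functions $\Phi_n$ are uniformly bounded and Lipschitz. Integration by parts gives uniform convergence there. Now let $y_0\to\infty$.

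For (17), note that $z^a/(\alpha-1)=\alpha^{-1}\int_0^zy^{a-1}dy$, and that both $1$ and $\Phi_n(y)$ are at least $e^{-\bar\eta y}$. ∎

It remains to identify the noise level $n_k(\gamma)=\Omega(\gamma)_{kk}/\lambda_k$ of a skill. By Lemma A.3, $n_k\in\mathcal C$ and $n_k(0)=\sum_jh_j\lambda_{jk}\sigma_j^2/\lambda_k$.

**Lemma A.8.** *For skill $k$ of family $f$,*

$$\ell^f(0)\le n_k(\gamma)\le\ell^f(0)+\kappa\big(\ell^f(\gamma)-\ell^f(0)\big). \tag{18}$$

*If coordinates are independent within each domain, then $|n_k(\gamma)-\ell^f(\gamma)|\le C\gamma k^{-\alpha_f}$. For Gaussian inputs, the plateau losses are the unique solution of (4).*

*Proof.* Write $S=S(\gamma)$. Inequality (18) follows from (6) with $M=S$.

Let $\mathbf x[k]$ be the coordinate of any skill $k$, and let $v_{jk}=\operatorname{Var}_j(\mathbf x[k]^2)\le\kappa\lambda_{jk}^2$. For independent centered coordinates,

$$\mathbb E_j\big[\mathbf x[k]^2\,\mathbf x^\top S\mathbf x\big]=\lambda_{jk}\operatorname{tr}(H_jS)+v_{jk}S_{kk}.$$

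Therefore

$$\Omega(\gamma)_{kk}=\sum_jh_j\lambda_{jk}\ell_j+S_{kk}\Big(\sum_jh_jv_{jk}-\lambda_k^2\Big).$$

Dividing by $\lambda_k$ and using $\|S\|\le C\gamma$ gives the second claim. Substituting into (9) gives

$$S_{kk}\Big(2\lambda_k-\gamma\sum_jh_jv_{jk}\Big)=\gamma\sum_jh_j\lambda_{jk}\ell_j. \tag{19}$$

The bracket does not depend on the label noise. Taking all $\sigma_j=1$ shows that it is positive. For Gaussian inputs $v_{jk}=2\lambda_{jk}^2$, and summing $\lambda_{ik}S_{kk}$ over skills gives (4).

This system has the form $\ell=\sigma^2+M\ell$ with an entrywise nonnegative matrix $M$. Unit noise supplies a positive vector $v$ with $v=\mathbf 1+Mv$. So $M$ has spectral radius below one, and the solution is unique. ∎

### A.6 Proof of the Main Theorem

**Theorem A.9 (Formal Statement of Theorem 4.1).** *Fix domains as in Section 4.1 that satisfy Assumption A.1 and have independent coordinates. Suppose that $\sigma_{\min}>0$, or that all $\alpha_f<3$. Fix $\bar\eta$ and $B$. As $\Lambda\to\infty$, uniformly over $N$, $D$ and all $h$ satisfying Assumption A.2,*

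$$L_i-\sigma_i^2=(1+o(1))\left[\sum_fq_{fi}\Big(\frac{x_f^{1-\alpha_f}}{\alpha_f-1}+\mathcal D_f\Big)+\frac{c_\star}{D^{2/3}}\sum_{k\le k_0}\frac{\lambda_{ik}\sum_jh_j\lambda_{jk}\sigma_j^2}{\lambda_k^{5/3}}\right],$$

*where, with $\xi_f=\min\{x_f,(Dm_f)^{1/\alpha_f}\}$,*

$$\mathcal D_f=\begin{cases}(Dm_f)^{-a_f}\,\Psi_{\alpha_f}[\ell^f](D\lambda_*), & \alpha_f<3,\\[4pt] c_\star\,\ell^f(0)\,(Dm_f)^{-2/3}\displaystyle\sum_{k_0<k\le\xi_f}k^{-\alpha_f/3}, & \alpha_f\ge3.\end{cases}$$

*Without independence, replacing $\ell^f$ by the left or the right side of (18) gives an asymptotic lower or upper bound, respectively.*

*Proof.* **Step 1: Evaluate one skill.** A kept skill $k$ has $\widehat\Sigma_{kk}=\operatorname{bias}(\lambda_k)+\operatorname{var}[n_k](\lambda_k)$ and $V_{kk}=\operatorname{var}[1](\lambda_k)$. By Theorem A.4 and Lemmas A.5 and A.6, uniformly over kept skills,

$$(\Sigma_D)_{kk}=\Phi_{n_k}(y)+o(g(y)),\qquad y=D\lambda_k. \tag{20}$$

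Fix a family $f$. Write $\alpha=\alpha_f$, $x=x_f$ and $s=Dm_f$, so that $y=sk^{-\alpha}$. Let $\iota(\gamma)=\gamma$. By Lemma A.8,

$$|\Phi_{n_k}(y)-\Phi_{\ell^f}(y)|\le Ck^{-\alpha}\,W[\iota](y).$$

If $k^{-\alpha}\le s^{-1/2}$, this is $o(g(y))$ because $W[\iota]\le Cg$. Otherwise $y>s^{1/2}\to\infty$, and it is $o(g(y))$ because $\iota(0)=0$. Hence, uniformly for $k_0<k\le x$,

$$\Sigma_{f,k}=\Phi_{\ell^f}(sk^{-\alpha})+o\big(g(sk^{-\alpha})\big). \tag{21}$$

**Step 2: Sum a family with $\alpha<3$.** Let $\mu$ put mass $k^{-\alpha}$ at the point $k^{-\alpha}$ for each $k>k_0$. Then $\mu(0,\lambda]\sim\lambda^a/(\alpha-1)$, so Lemma A.7 applies with $c=1/\alpha$. Take $\lambda'=x^{-\alpha}$, for which $s\lambda'=D\lambda_*$. By (21),

$$\sum_{k_0<k\le x}k^{-\alpha}\Sigma_{f,k}=\mathcal D_f+o(s^{-a}).$$

Since $x^{1-\alpha}=s^{-a}(D\lambda_*)^a$, inequality (17) gives $x^{1-\alpha}/(\alpha-1)+\mathcal D_f\ge s^{-a}/C$. The error is therefore negligible relative to the family's total.

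**Step 3: Sum a family with $\alpha\ge3$.** Let $\Theta=s^{-2/3}\sum_{k_0<k\le\xi_f}k^{-\alpha/3}$. This is the sum of $k^{-\alpha}y^{-2/3}$ over the skills $k\le x$ with $y\ge1$. We have $s^{-a}=o(\Theta)$, because either $a>2/3$, or $\alpha=3$ and $\xi_f\to\infty$.

Fix $y_0>1$. The skills with $y\le y_0$ have total weight $\sum k^{-\alpha}=O_{y_0}(s^{-a})$. They contribute $o(\Theta)$ both to $\Theta$ and to the loss. For $y>y_0$, Lemma A.6 shows that $y^{2/3}\Phi_{\ell^f}(y)-c_\star\ell^f(0)$ is uniformly small when $y_0$ is large.

Sum (21), let $\Lambda\to\infty$, and then let $y_0\to\infty$. This gives

$$\sum_{k_0<k\le x}k^{-\alpha}\Sigma_{f,k}=\big(c_\star\ell^f(0)+o(1)\big)\Theta.$$

This equals $(1+o(1))\mathcal D_f$, since in this case $\ell^f(0)\ge\sigma_{\min}^2>0$.

**Step 4: Add the head.** Head eigenvalues are bounded below, so (20) and Lemma A.6 give

$$(\Sigma_D)_{kk}=c_\star n_k(0)(D\lambda_k)^{-2/3}+o(D^{-2/3}).$$

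If $\sigma_{\min}>0$, the error is negligible relative to the head term. Otherwise all $\alpha_f<3$, and by Step 2 it is negligible relative to any family with $q_{fi}>0$. Adding Lemma A.5 and Steps 2–4 in $\operatorname{tr}(H_i\Sigma_D)$ proves the formula.

Independence was used only to pass from (20) to (21). Since $\Phi_n$ is monotone in $n$, inequality (18) gives one-sided versions of (21) in general. The same summation then gives the two bounds. ∎

## B Proof of Proposition 4.2

We have $\chi(0)=2$, and $\chi$ is negative at the first point where $\gamma=1$ or $\psi(\gamma)=1$. So $\gamma_c<1$, and $\psi<1$ on $[0,\gamma_c]$.

Let $S_1$ be the head entry of $S(\gamma)$, and $S_{i,k}$ the entry of tail skill $k$ of domain $i$. Equation (19) reads

$$S_1=\frac{\gamma\sum_jh_j\ell_j}{2(1-\gamma)},\qquad S_{i,k}=\frac{\gamma\,\ell_i}{2(1-\gamma k^{-\alpha})}.$$

Hence $(1-\psi)\ell_i=\sigma_i^2+S_1$. Averaging over $i$ with weights $h_i$ gives $S_1=(\gamma/\chi)\sum_jh_j\sigma_j^2$.

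Take unit noise and $\gamma=\bar\eta<\gamma_c$. These formulas then define a positive diagonal operator that is bounded independently of $h$. For Gaussian inputs, $\mathcal N$ maps diagonal operators to diagonal operators. So this operator is a fixed point of the recursion in Assumption A.2, and it dominates every $U_t$ by induction. This proves stability. Equation (19) therefore applies, and the formula for $\ell_i$ follows.

Now let $K=2$ and $\sigma_2=0$. Then $\ell_1$ is affine in $h_1$, and $D\lambda_*\to0$. Theorem A.9, applied with $K=1$ when $h_1=1$, gives $J(h_1)=(A'+A''h_1)h_1^{-a}$, where

$$A'=\mathcal A_\alpha\Big[\frac{\sigma_1^2}{1-\psi}\Big],\qquad A''=\frac{\sigma_1^2\,\Gamma(1+a)}{\alpha\,2^{1+a}}\int_0^1\frac{\eta(u)^3\,du}{(1-\psi(\eta(u)))\,\chi(\eta(u))\,\tau(u)^{1+a}}.$$

Differentiating shows that $h_1^*=\min\{1,(\alpha-1)A'/A''\}$.

As $\bar\eta\uparrow\gamma_c$, the constant $A'$ stays bounded. At $\bar\eta=\gamma_c$ we have $\chi(\eta(u))\le Cu^2$, because $\chi$ is Lipschitz and vanishes at $\gamma_c$. Fatou's lemma then gives $A''\to\infty$. Thus $h_1^*\to0$, and

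$$\frac{J(h_1^*)}{J(1)}\le\frac{\alpha A'}{A''}\,(h_1^*)^{-a}=\frac{\alpha}{\alpha-1}\,(h_1^*)^{1-a}\to0.\qquad∎$$

## C Non-Commuting Covariances

Fix arbitrary covariances, a positive weight vector $h$ and a domain $i$. Let $\mathsf n(\lambda;Y)$ count the eigenvalues of $Y$ above $\lambda$, and put $H_{(r)}=H+rH_i$. We assume that, for some $\alpha>1$, the finite limit

$$\phi(r)=\lim_{\lambda\to0}\lambda^{1/\alpha}\big[\mathsf n(\lambda;H_{(r)})-\mathsf n(\lambda;H)\big] \tag{22}$$

exists for all $|r|\le h_i/2$. This condition involves no eigenvectors. For disjoint tails it holds with $\alpha=\alpha_i$, whatever the other exponents are.

Define the measure $\mu(E)=\operatorname{tr}(H_i\mathbf 1_E(H))$. It has no mass at zero, since $H_i\preceq H/h_i$. The next proof uses the classical device of differentiating a limit of concave functions.

**Lemma C.1.** *Under (22), $\phi'(0)$ exists, and it is positive unless $\phi\equiv0$. When it is positive, $\mu(0,\lambda]\sim\phi'(0)\lambda^a/a$ as $\lambda\to0$.*

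*Proof.* Define

$$f_s(r)=s^{-1/\alpha}\log\frac{\det(I+sH_{(r)})}{\det(I+sH)}=s^{-1/\alpha}\int_0^\infty\big[\mathsf n(\lambda;H_{(r)})-\mathsf n(\lambda;H)\big]\frac{s\,d\lambda}{1+s\lambda}.$$

For fixed $r$, the bracket is $O(\lambda^{-1/\alpha})$ on all of $(0,\infty)$. Dominated convergence gives $f_s(r)\to\phi(r)\,\pi/\sin(\pi/\alpha)$ as $s\to\infty$.

Let $M=sH_i^{1/2}(I+sH_{(r)})^{-1}H_i^{1/2}$. Then $f_s'=s^{-1/\alpha}\operatorname{tr}M>0$ and $f_s''=-s^{-1/\alpha}\operatorname{tr}M^2$. Since $H_{(r)}\succeq(h_i/2)H_i$, we have $\|M\|\le2/h_i$, and so $|(\log f_s')'|\le2/h_i$. Apply the mean value theorem and let $s\to\infty$. For nonzero $r$ and $r'$, this gives

$$0\le\frac{\phi(r)}{r}\le e^{2(|r|+|r'|)/h_i}\,\frac{\phi(r')}{r'}.$$

So $\phi(r)/r$ converges as $r\to0$, and the limit is positive unless $\phi\equiv0$.

By Ky Fan's principle, the sum of the $k$ largest eigenvalues of a positive trace-class operator $Y$ is the maximum of $\operatorname{tr}(Y\Pi)$ over orthogonal projectors $\Pi$ of rank $k$. Consequently,

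$$\int_0^\lambda\mathsf n(l;Y)\,dl=\sum_k\min\{\lambda,\lambda_k(Y)\}=\min_\Pi\big[\lambda\operatorname{rank}\Pi+\operatorname{tr}(Y(I-\Pi))\big].$$

For $Y=H$, the minimum is attained at $\Pi=\mathbf 1_{(\lambda,\infty)}(H)$. Using the same projector for $Y=H_{(r)}$ gives

$$\int_0^\lambda\big[\mathsf n(l;H_{(r)})-\mathsf n(l;H)\big]dl\le r\,\mu(0,\lambda].$$

By (22), the left side is $(\phi(r)+o(1))\lambda^a/a$. For $r>0$ we get $\liminf a\lambda^{-a}\mu(0,\lambda]\ge\phi(r)/r$. For $r<0$ we get $\limsup a\lambda^{-a}\mu(0,\lambda]\le\phi(r)/r$. Let $r\to0$. ∎

**Theorem C.2 (Formal Statement of Theorem 4.3, Part 2).** *Suppose that Assumptions A.1 and A.2 hold, and that (22) holds with $1<\alpha<3$ and $\phi\not\equiv0$. For cosine decay, as $N,D\to\infty$ at any relative rate,*

$$L_i-\sigma_i^2=(1+o(1))\,\alpha\,\phi'(0)\left[\frac{\lambda_N^{a}}{\alpha-1}+D^{-a}\,\Psi_\alpha[\nu](D\lambda_N)\right].$$

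*Here $\lambda_N$ is the $N$-th largest eigenvalue of $H$, and $\nu$ is the constant function with value*

$$\nu=\frac{\operatorname{tr}\big(H_i(\widehat\Sigma-Q_{0,D}^2)\big)}{\operatorname{tr}(H_iV)}\in[\sigma_{\min}^2,\;b\sigma_{\max}^2].$$

*Proof.* By Lemma C.1, $H$ has infinite rank, and $\operatorname{tr}(H_iV)>0$ for large $N$. Also $\langle P^\perp\rangle\le\operatorname{tr}(HP^\perp)/h_{\min}\to0$, so $\delta\to0$. The range of $\nu$ follows from (9). Theorem A.4 gives

$$L_i-\sigma_i^2=\operatorname{tr}(H_iQ_{0,D}^2)+(\nu+o(1))\operatorname{tr}(H_iV).$$

The sketch keeps all eigenvalues above $\lambda_N$ and drops all those below it. By Lemma C.1, the atom of $\mu$ at $\lambda_N$ has mass $o(\lambda_N^a)$. Lemma A.6 therefore gives

$$L_i-\sigma_i^2=\mu(0,\lambda_N]+\int_{\lambda\ge\lambda_N}\big[\Phi_\nu(D\lambda)+o(g(D\lambda))\big]d\mu+o(\lambda_N^a).$$

Lemma C.1, and Lemma A.7 with $c=\phi'(0)$ and $s=D$, turn this into the stated expression with error $o(\lambda_N^a+D^{-a})$. By (17), that error is negligible relative to the expression. ∎

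Finally, suppose the eigenvalues of $\sum_jh_jH_j$ are asymptotic to $\varphi(h)k^{-\alpha}$ for all $h\in(0,\infty)^K$. Let $e_i$ be the $i$-th unit vector. Then (22) holds with $\phi(r)=\varphi(h+re_i)^{1/\alpha}-\varphi(h)^{1/\alpha}$. Hence $\partial_i\varphi$ exists, $\alpha\phi'(0)=\varphi^{-a}\partial_i\varphi$, and $\lambda_N^a\sim\varphi^aN^{1-\alpha}$. This is the formula in Theorem 4.3.
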